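# Optimal time-uniform error bounds for the statistical finite element method

Claude

*Autonomous unpublished manuscript*

*Bayesian data assimilation for nonlinear parabolic PDEs, including the two-dimensional Navier–Stokes equations*

## 1 Introduction

A PDE model that monitors a physical system must run for as long as the system does. It is advanced in time, corrected by a new batch of sensor readings, and advanced again. In the Bayesian description of this cycle, known as **filtering**, our knowledge at each stage is a posterior distribution on a function space. Any computation replaces the PDE by a discretisation, so a fresh error enters the posterior in every cycle.

The statistical finite element method (statFEM) [2, 3] represents imperfect knowledge of the physics by a Gaussian forcing term. It propagates this forcing through a finite element model and conditions the result on data. Papandreou's report [1] proposed to judge the method by the Wasserstein distance between its posterior and that of the undiscretised PDE. For a linear elliptic problem and a single batch of data, it gave a 2-Wasserstein bound of order $h$, the mesh size. It ended by asking what becomes of this error for time-dependent PDEs as data keep arriving.

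For a nonlinear equation there are two reasons to fear that the error grows. Exact and discrete trajectories may separate exponentially fast. Bayes' rule also divides by a normalising constant, so each update can magnify the error already present. Iterating a one-step bound gives only $C^nh^2$ after $n$ updates.

We prove that the error does not grow. Let $\pi_n$ be the true posterior after $n$ updates, and $\pi_n^h$ the posterior obtained with piecewise linear elements. For a class of equations that includes two-dimensional Navier–Stokes flow with free-slip walls, Theorem 4.2 states that

$$\sup_{n\ge1}\ \mathbb E\,W_1(\pi_n,\pi_n^h)\le Ch^2 .$$

The order $h^2$ cannot be improved, even at a single time. The bound holds for every viscosity, every positive noise level and any finite set of sensors measuring local averages. No observability condition is needed, and the posteriors need not be close to Gaussian. The essential hypothesis is that the forcing covariance is injective. The same order holds deterministically for every bounded sequence of readings, whether or not it comes from the model.

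The proof treats old and recent errors differently. Old errors are forgotten exponentially fast, uniformly in the mesh, up to a data-dependent factor that may not be integrable. Recent errors are estimated by relative entropy, which gives an integrable bound that grows with the length of the window. Switching between the two estimates at a random time gives the sharp order with no logarithmic loss.

Section 2 reviews earlier work. Section 3 shows in an abstract setting that a one-step error $\Delta$ produces a posterior error $C\Delta$ at all times. Section 4 applies this to statFEM, and Section 5 lists what remains open. Supporting computations are in the Appendix.

## 2 Overview of Background Material

The rate in [1] was improved to $h^2$ in [4], which leaves time-dependent and nonlinear PDEs open. The error of the posterior mean is studied in [5], again for linear elliptic problems. Spatial discretisation of the linear Kalman filter is analysed in [6], and approximation of filters for fluid equations over finite horizons in [7].

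Classical time-uniform bounds for nonlinear filters rest on strong mixing conditions [8, 9]. Forgetting of the initial law on non-compact spaces is treated in [10]. Two recent papers are closest to our abstract result.

- Del Moral and Gerber [11] obtain a time-uniform bound of order $\Delta\log(1/\Delta)$ when the likelihood confines the state. As they note, data generated by the model satisfy their compatibility condition only over finite horizons.
- González, Akyildiz, Crisan and Míguez [12] obtain a bound of order $\Delta$ in expectation, assuming that prediction and update jointly contract.

Both measure local errors in total variation, or in [11] also in the Kolmogorov distance on $\mathbb R^d$. Neither applies here, because the state is infinite-dimensional and the exact and finite element transition laws are mutually singular.

In infinite dimensions, Tong and van Handel [13] proved that the Navier–Stokes filter forgets its initial law, without a rate. Whiteley [14] proved Wasserstein contraction for linear signals and log-concave likelihoods. In the absence of data, long-time accuracy of spectral approximations follows from Wasserstein spectral gaps [15, 16]. We know of no earlier time-uniform convergence rate for a spatial discretisation of the optimal filter of a nonlinear PDE.

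We borrow several ideas:

- generalised couplings built from a feedback control [17];
- the gradient inequality of [15], of which Lemma 3.1(a) is a version;
- equicontinuity of normalised Feynman–Kac semigroups [18];
- classes of measures defined by a ratio of two moments [19];
- the telescoping decomposition of the filtering error [8].

## 3 General Framework

### 3.1 Partially Observed Dissipative Systems

Let $\mathcal H$ be a separable Hilbert space with norm $|\cdot|$ and centred closed balls $B_R$. Markov kernels $P$ and $\hat P$ on $\mathcal H$ describe the true and approximate dynamics over one observation interval. Let $S:\mathcal H\to\mathbb R^s$ be bounded and linear, and let $\epsilon>0$. Given readings $\mathbf v_1,\mathbf v_2,\dots\in\mathbb R^s$, put

$$g_k(x)=\exp\Big(-\frac{|\mathbf v_k-Sx|^2}{2\epsilon^2}\Big),\qquad Q_k\phi=P(g_k\phi),\qquad \hat Q_k\phi=\hat P(g_k\phi).$$

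For an initial law $\pi_0$, define the probability measures

$$\pi_n\propto\pi_0Q_1\cdots Q_n,\qquad \hat\pi_{m,n}\propto\pi_m\hat Q_{m+1}\cdots\hat Q_n,\qquad \hat\pi_n=\hat\pi_{0,n}.$$

The hybrid $\hat\pi_{m,n}$ uses the true model until time $m$ and the approximation afterwards.

We say that the data are **generated by the true model** if $\mathbf v_k=SX_k+\epsilon\boldsymbol\zeta_k$. Here $(X_k)$ is a Markov chain with kernel $P$ and initial law $\pi_0$, and the $\boldsymbol\zeta_k$ are standard normal, independent of each other and of the chain.

We write $\mu\phi=\int\phi\,d\mu$ and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $\mathrm{KL}$ denotes relative entropy. The laws of the pairs below are required to depend measurably on the starting points.

**Assumption 1** (dissipativity) There are $\eta,b>0$ and $\rho\in(0,1)$ such that $w(x)=e^{\eta|x|^2}$ satisfies $(Pw^2)^{1/2}\le e^{\eta b}w^\rho$. The same holds for $\hat P$.

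By Jensen's inequality, both kernels then satisfy

$$Pw\le e^{\eta b}w^\rho,\qquad \int|z|^2P(x,dz)\le\rho|x|^2+b. \tag{1}$$

**Assumption 2** (coupling) For each $\delta\in(0,1)$ there is $C_\delta$ such that, for all $x,x'\in\mathcal H$, there is a pair $(X,X')$ with $X\sim P(x,\cdot)$ and

$$\|X-X'\|_4\le\delta e^{\delta|x|^2}|x-x'|,\qquad \mathrm{KL}\big(\mathrm{Law}\,X'\,\|\,P(x',\cdot)\big)^{1/2}\le C_\delta e^{\delta|x|^2}|x-x'|.$$

The same holds for $\hat P$.

**Assumption 3** (one-step error) There are $\Delta>0$ and a Borel function $G:\mathcal H\to[1,\infty]$ such that, for each $x$, some coupling $(X,\hat X)$ of $P(x,\cdot)$ and $\hat P(x,\cdot)$ satisfies $\|X-\hat X\|_4\le\Delta G(x)$. Moreover, for some finite $C_G$,

$$P(G^2w^\rho)\le C_Gw,\qquad \pi_0(G^2w)\le C_G .$$

**Assumption 4** (data) There are $\alpha,A>0$ such that $\mathbb E\exp\big(\alpha\sum_{i=k+1}^j|\mathbf v_i|^2\big)\le e^{A(j-k)}$ for all $0\le k<j$.

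In this section, constants $c,C>0$ depend only on $S$, $\epsilon$ and the constants $\eta,b,\rho,(C_\delta),C_G,\alpha,A$. They never depend on $n$, $\Delta$ or the realised data.

For test functions we use

$$\|\phi\|_w=\sup_x\frac{|\phi(x)|}{w(x)},\qquad [\phi]=\sup_{x\ne x'}\frac{|\phi(x)-\phi(x')|}{|x-x'|\,(w(x)+w(x'))}.$$

Let $d(\mu,\nu)$ be the supremum of $\mu\phi-\nu\phi$ over all $\phi$ with $\|\phi\|_w\le1$ and $[\phi]\le1$. This distance controls the Wasserstein distances on $\mathcal H$:

$$W_1+W_2^2\le C\,d. \tag{2}$$

For $W_1$ this is Kantorovich duality. For $W_2^2$, apply the same duality to the metric $\big|\,|x|x-|x'|x'\big|$, which lies between $\frac12|x-x'|^2$ and $(|x|+|x'|)|x-x'|$.

### 3.2 Estimates for a single step

The following consequence of Assumptions 1 and 2 is proved in Section 6.1.

**Lemma 3.1.** The following hold for $P$ and for $\hat P$.

(a) For each $\delta>0$ there is $C'_\delta$ such that $[P\phi]\le\delta[\phi]+C'_\delta\|\phi\|_w$.

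(b) For all $R,\delta,\theta>0$ there is $p>0$ with the following property. Suppose that $x,x'\in B_R$ and $P(x,E)\ge\theta$. Then there is a measure of mass $p$ on $\{(z,z'):z\in E,\ |z-z'|\le\delta\}$ whose marginals are dominated by $P(x,\cdot)$ and $P(x',\cdot)$. For fixed $E$, it depends measurably on $(x,x')$.

Put $c_0=(1-\rho)/2$, $R_0=(b/c_0)^{1/2}$ and $B=B_{R_0}$. By (1) and Markov's inequality, $P(x,B)\ge c_0$ for $x\in B$, and $P(0,B_{\sqrt{2b}})\ge\frac12$. Since $\sqrt{2b}<R_0$, Lemma 3.1(b) shows that $P(\cdot,B)$ is bounded away from zero on every ball. The same is true of $\hat P$. Therefore

$$\chi(x)=\min\{1,\ P(x,B)/c_0,\ \hat P(x,B)/c_0\}$$

equals 1 on $B$ and is at least $c(R)>0$ on $B_R$.

Define the cost of the $k$th reading as

$$\kappa_k=\log(1/c_0)+\epsilon^{-2}\big(|\mathbf v_k|^2+\|S\|^2(R_0+1)^2\big).$$

Then

$$g_k\ge e^{-\kappa_k}\ \text{ on }B_{R_0+1},\qquad \min\{Q_k1_B,\ \hat Q_k1_B\}\ge e^{-\kappa_k}\chi. \tag{3}$$

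Whatever the reading, $g_k\le1$ and $g_k$ has Lipschitz constant at most $\|S\|/\epsilon$. Hence

$$[g_k\phi]\le[\phi]+C\|\phi\|_w. \tag{4}$$

### 3.3 Accounting for the Observational Data

Let $t_0=\alpha\epsilon^2$. By Assumption 4 and Jensen's inequality, we can fix $\gamma>0$ such that

$$\mathbb E\exp\Big(t\sum_{i=k+1}^j\kappa_i\Big)\le e^{t\gamma(j-k)/4}\qquad(0\le t\le t_0,\ k\le j). \tag{5}$$

Fix a horizon $n$, and set $F_0=D_n=0$ and

$$F_k=(F_{k-1}+\kappa_k-\gamma)_+,\qquad D_{k-1}=(D_k+\kappa_k-\gamma)_+ .$$

Equivalently,

$$F_k=\max_{0\le j\le k}\sum_{i=j+1}^k(\kappa_i-\gamma),\qquad D_k=\max_{k\le j\le n}\sum_{i=k+1}^j(\kappa_i-\gamma).$$

These quantities record unusually large readings before and after time $k$. Call $k\in\{1,\dots,n\}$ **good** if $F_k=D_k=0$, and let $L_k$ be the number of good times in $(k,n]$. The arguments in the rest of this subsection and the next are deterministic.

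We first control the tails of the posteriors. Since $\rho<1$ and $\chi$ is bounded below on balls, we can fix $\Lambda\ge2$ with

$$e^{\eta b}w^\rho\le\tfrac14e^{-\gamma}(w+\Lambda\chi),\qquad \pi_0w\le\Lambda\,\pi_0\chi .$$

Let $\mathcal M_k$ be the set of nonzero finite positive measures $\mu$ such that $\mu w\le\Lambda e^{F_k}\mu\chi$.

**Lemma 3.2.** If $\mu\in\mathcal M_{k-1}$, then $\mu Q_kw\le\frac12\Lambda e^{F_k}\mu Q_k\chi$, and likewise for $\hat Q_k$. In particular $\pi_k\in\mathcal M_k$ and $\hat\pi_{m,n}\in\mathcal M_n$.

*Proof:* By (1), the choice of $\Lambda$, and (3),

$$\mu Q_kw\le\tfrac12\Lambda e^{F_{k-1}-\gamma}\mu\chi\le\tfrac12\Lambda e^{F_{k-1}+\kappa_k-\gamma}\mu Q_k1_B\le\tfrac12\Lambda e^{F_k}\mu Q_k\chi .$$

The proof for $\hat Q_k$ is identical. ■

Next we control the likelihood of future readings under the approximate model. Let $\ell_n=1$ and $\ell_{k-1}=\hat Q_k\ell_k$, and put

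$$N_k=\max_{k\le j\le n}e^{-\gamma(j-k)}\|\ell_j\|_w .$$

Then $\|\ell_k\|_w\le N_k\le e^\gamma N_{k-1}$, whatever the data. Lemma 3.1(a) with $\delta=e^{-\gamma}/2$, together with (4), gives a constant $C_1\ge1$ such that

$$\frac{[\hat Q_k\phi]}{N_{k-1}}\le\frac12\,\frac{[\phi]}{N_k}+C_1\frac{\|\phi\|_w}{N_k}. \tag{6}$$

**Lemma 3.3.** We have $[\ell_k]\le2C_1N_k$, and $\ell_k\ge ce^{-D_k}N_k$ on $B$. Consequently, for every positive measure $\mu$ and $1\le k\le n$,

$$\min\{\mu Q_k\ell_k,\ \mu\hat Q_k\ell_k\}\ge ce^{-D_k-\kappa_k}N_k\,\mu\chi. \tag{7}$$

*Proof:* The first bound follows from (6) by backward induction.

For the second, let $j$ attain the maximum defining $N_k$. Then $N_j=\|\ell_j\|_w=e^{\gamma(j-k)}N_k$. We claim that $\ell_j\ge cN_j$ on $B$. This is clear if $j=n$. Otherwise, the nonnegative function $f=g_{j+1}\ell_{j+1}/N_j$ satisfies

$$\|f\|_w\le e^\gamma,\qquad [f]\le C,\qquad \|\hat Pf\|_w=1 .$$

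Choose $x$ with $\hat Pf(x)\ge w(x)/2$. Since $\hat Pf\le e^{\gamma+\eta b}w^\rho$, we have $|x|\le C$, and hence $\hat Pf^2(x)\le C$. The Paley–Zygmund inequality gives $\hat P(x,\{f\ge\frac14\})\ge c$. By (1), there is a constant $R$ such that $E=\{f\ge\frac14\}\cap B_R$ satisfies $\hat P(x,E)\ge c/2$.

Because $[f]\le C$, we have $f\ge\frac18$ within a fixed distance $\delta>0$ of $E$. Lemma 3.1(b) now gives $\hat Pf(x')\ge p/8$ for all $x'\in B$, which proves the claim.

Applying (3) repeatedly, with $\chi\ge1_B$, we obtain on $B$

$$\ell_k\ge cN_j\exp\Big(-\sum_{i=k+1}^j\kappa_i\Big)\ge cN_ke^{-D_k}.$$

One more use of (3) gives (7). ■

### 3.4 Decay of a local error

Fix $\phi$ with $\|\phi\|_w\le1$ and $[\phi]\le1$. Put $\psi_n=\phi-\hat\pi_n\phi$ and $\psi_{k-1}=\hat Q_k\psi_k$. The function $\psi_k$ describes how an error made at time $k$ affects the posterior expectation of $\phi$ at time $n$. Let

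$$I_k=\{\mu\psi_k/\mu\ell_k:\ \mu\in\mathcal M_k\},\qquad \omega_k=\operatorname{diam}I_k .$$

Since $\pi_0\psi_0=0$, Lemma 3.2 gives $0\in I_0\subset I_1\subset\dots\subset I_n$.

**Proposition 3.4.** There is a constant $c_1\in(0,\gamma]$ such that, for $0\le k\le n$,

$$\omega_k+\frac{\|\psi_k\|_w+[\psi_k]}{N_k}\le Ce^{F_n-c_1L_k}.$$

*Proof:* Let $U_k=\max\{\omega_k,\ [\psi_k]/(12C_1N_k)\}$. For $\mu\in\mathcal M_n$ we have $|\mu\phi|/\mu1\le\mu w/\mu\chi$, so $U_n\le2\Lambda e^{F_n}$.

*Step 1: arbitrary times.* For $\mu\in\mathcal M_k$ we have $|\mu\psi_k|\le\omega_k\,\mu\ell_k\le\omega_kN_k\,\mu w$. Since $\Lambda\ge2$, both $\delta_0$ and $\delta_0+\delta_x/w(x)$ belong to $\mathcal M_k$. Applying the inequality to these two measures gives

$$\|\psi_k\|_w\le3\omega_kN_k. \tag{8}$$

By (6), it follows that $[\psi_{k-1}]/(12C_1N_{k-1})\le\frac34U_k$. Also $\omega_{k-1}\le\omega_k$. Thus $U_{k-1}\le U_k$, however large the reading at time $k$.

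*Step 2: good times.* Let $k$ be good, so that $F_{k-1}+\kappa_k\le\gamma$. Take $\mu,\nu\in\mathcal M_{k-1}$, scaled so that $\mu\ell_{k-1}=\nu\ell_{k-1}=N_k$.

By (7), $\mu\chi\le C$, and therefore $\mu w\le C$. Conversely, $N_k=\mu\hat Q_k\ell_k\le e^{\eta b}N_k\,\mu w$. Thus $\mu w\ge c$, and so $\mu1\ge\mu\chi\ge c$. These bounds imply $\mu(B_R)\ge c$ for some constant $R$. The same holds for $\nu$.

Let $\delta\in(0,1)$. Apply Lemma 3.1(b) with $E=B$, and average over $(x,x')$ drawn from $\mu(\cdot\,|B_R)\otimes\nu(\cdot\,|B_R)$. Since $g_k\ge e^{-\gamma}$ on $B_{R_0+1}$, multiplying the result by a small constant gives a measure $\Gamma$ with the following properties. It has mass $p=p(\delta)>0$, it is carried by $\{z\in B,\ |z-z'|\le\delta\}$, and its marginals satisfy

$$\Gamma_1\le\tfrac12\mu\hat Q_k,\qquad \Gamma_2\le\tfrac12\nu\hat Q_k .$$

The factor $\frac12$ in Lemma 3.2 ensures that $\mu'=\mu\hat Q_k-\Gamma_1$ and $\nu'=\nu\hat Q_k-\Gamma_2$ belong to $\mathcal M_k$.

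By Lemma 3.3, there is a constant $c_2>0$ such that $\ell_k\ge c_2N_k$ within distance $\delta$ of $B$, for all sufficiently small $\delta$. Hence $\mu'\ell_k$ and $\nu'\ell_k$ are at most $(1-c_2p)N_k$. Using $\inf I_k\le0\le\sup I_k$, we find

$$\begin{aligned}
\mu\psi_{k-1}-\nu\psi_{k-1}&=\mu'\psi_k-\nu'\psi_k+\int\big(\psi_k(z)-\psi_k(z')\big)\,d\Gamma\\
&\le(1-c_2p)N_k\omega_k+C_2\,p\,\delta\,N_kU_k .
\end{aligned}$$

Neither $c_2$ nor $C_2$ depends on $\delta$. Fixing $\delta\le c_2/(2C_2)$ gives $\omega_{k-1}\le(1-c_2p/2)U_k$.

Together with Step 1, this shows that $U_{k-1}\le e^{-c_1}U_k$ at every good time, for some constant $c_1\in(0,\gamma]$. Iterating and using (8) completes the proof. ■

### 3.5 Upper bound for arbitrary data

Define $T_0=0$ and

$$T_m=\sum_{k=1}^m\exp(F_n+F_k+D_k-c_1L_k),\qquad 1\le m\le n .$$

**Theorem 3.5.** Suppose that Assumptions 1–4 hold, and let $q=\min\{1,\alpha\epsilon^2/8\}$. Then, for $0\le m\le n$,

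$$d(\hat\pi_{m,n},\hat\pi_n)\le C\Delta\,T_m,\qquad \mathbb E\,T_m^q\le Ce^{-c(n-m)}. \tag{9}$$

In particular, $\sup_n\mathbb E\,d(\pi_n,\hat\pi_n)^q\le C\Delta^q$.

*Proof:* Put $r_k=\hat\pi_{k,n}\phi-\hat\pi_n\phi=\pi_k\psi_k/\pi_k\ell_k$. Then $r_0=0$ and $r_k\in I_k$. The function $f=g_k(\psi_k-r_{k-1}\ell_k)$ satisfies $\pi_{k-1}\hat Pf=0$, so

$$r_k-r_{k-1}=\frac{\pi_{k-1}(P-\hat P)f}{\pi_{k-1}Q_k\ell_k}. \tag{10}$$

Since $|r_{k-1}|\le\omega_k$, Proposition 3.4, Lemma 3.3 and (4) give $[f]\le CN_ke^{F_n-c_1L_k}$. Assumptions 1 and 3 and the Cauchy–Schwarz inequality give

$$|(P-\hat P)f|\le C\Delta\,[f]\,Gw^\rho .$$

We also have

$$\pi_{k-1}(Gw^\rho)\le Ce^{F_{k-1}}\pi_{k-1}\chi .$$

For $k=1$ this follows from Assumption 3. For $k\ge2$ it follows from

$$\frac{\pi_{k-2}Q_{k-1}(Gw^\rho)}{\pi_{k-2}Q_{k-1}\chi}\le\frac{C_G\,\pi_{k-2}w}{e^{-\kappa_{k-1}}\pi_{k-2}\chi}\le C_G\Lambda e^{F_{k-1}+\gamma}.$$

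Bound the denominator of (10) by (7), and use $F_{k-1}+\kappa_k\le F_k+\gamma$. This gives

$$|r_k-r_{k-1}|\le C\Delta\exp(F_n+F_k+D_k-c_1L_k).$$

Summing over $k\le m$ and taking the supremum over $\phi$ proves the first bound in (9).

For the second, we count the good times. Let $\sigma_k=\sum_{i=k+1}^n\kappa_i$. Summing the inequalities

$$F_i-F_{i-1}\le\kappa_i-\gamma1_{\{F_i>0\}}$$

shows that at most $(F_k+\sigma_k)/\gamma$ indices $i\in(k,n]$ have $F_i>0$. Likewise, $D_i-D_{i+1}\le\kappa_{i+1}-\gamma1_{\{D_i>0\}}$ shows that at most $\sigma_k/\gamma$ of them have $D_i>0$. Hence $L_k\ge n-k-(F_k+2\sigma_k)/\gamma$, and the $k$th term of $T_m$ is at most

$$\exp\big(F_n+2F_k+D_k+2c_1\sigma_k/\gamma-c_1(n-k)\big). \tag{11}$$

Bounding the maxima that define $e^{t_0F_k}$ and $e^{t_0D_k}$ by sums, and using (5), gives

$$\mathbb Ee^{t_0F_k}+\mathbb Ee^{t_0D_k}\le C. \tag{12}$$

By Hölder's inequality with four equal exponents, (5) and (12), the $q$th moment of (11) is at most $Ce^{-qc_1(n-k)/2}$. Since $q\le1$, these bounds can be summed over $k\le m$. The last assertion is the case $m=n$. ■

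### 3.6 Upper bound for data generated by the true model

The exponent $q$ may be small, so Theorem 3.5 does not bound the expected error. We now remove this restriction.

**Theorem 3.6.** Suppose that Assumptions 1–3 hold and that the data are generated by the true model. Then Assumption 4 holds, and

$$\sup_{n\ge1}\mathbb E\,W_1(\pi_n,\hat\pi_n)\le C\Delta .$$

*Proof:* *Step 1: moments.* By (1), $\mathbb Ew(X_k)\le e^{\eta b}(\mathbb Ew(X_{k-1}))^\rho$. With Assumption 3, this gives

$$\sup_k\mathbb E\big[(w+G^2w^\rho)(X_k)\big]\le C. \tag{13}$$

Conditioning successively and using (1), we obtain

$$\mathbb E\exp\Big((1-\rho)\eta\sum_{i=k+1}^j|X_i|^2+\rho\eta|X_j|^2\Big)\le e^{\eta b(j-k)}\,\mathbb Ew^\rho(X_k).$$

Since $|\mathbf v_i|^2\le2\|S\|^2|X_i|^2+2\epsilon^2|\boldsymbol\zeta_i|^2$, Assumption 4 follows for small $\alpha$.

*Step 2: a process that follows the truth.* Fix $m<n$. Run the true model until time $m$ and set $Z_m=X_m$. For $k>m$, given the whole past $\mathcal G_{k-1}$, draw $(X_k,\hat X_k,Z_k)$ by gluing the following two pairs along their common marginal:

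- $(X_k,\hat X_k)$ is the coupling of Assumption 3 at $X_{k-1}$;
- $(\hat X_k,Z_k)$ is the pair of Assumption 2 for $\hat P$ at $(X_{k-1},Z_{k-1})$.

Set $\mathbf v_k=SX_k+\epsilon\boldsymbol\zeta_k$ with fresh noise. Then $(X_k,\mathbf v_k)_k$ still has the law of the true model.

Choose $\delta$ with $2\delta\le(1-\rho)\eta$ and $4e^{\eta b}\delta^2\le1$, and write $e_k=|X_k-Z_k|$. The Cauchy–Schwarz inequality and Assumption 1 give

$$\mathbb E[w(X_k)e_k^2\,|\,\mathcal G_{k-1}]\le\tfrac12w(X_{k-1})e_{k-1}^2+C\Delta^2(G^2w^\rho)(X_{k-1}).$$

Since $e_m=0$, it follows from (13) that

$$\mathbb E[w(X_k)e_k^2]\le C\Delta^2\qquad(m\le k\le n). \tag{14}$$

*Step 3: recent errors.* Let $\mathbb P_1$ be the law of $(\mathbf v_1,\dots,\mathbf v_n,Z_m,\dots,Z_n)$. Let $\mathbb P_2$ give the same law to $(\mathbf v_1,\dots,\mathbf v_m,Z_m)$, and then generate $(Z_k,\mathbf v_k)$ from the kernel

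$$\hat P(Z_{k-1},dz)\,\mathcal N(Sz,\epsilon^2I)(d\mathbf v).$$

Under $\mathbb P_2$, the law of $Z_n$ given the data is $\hat\pi_{m,n}$.

In the construction of Step 2, the law of $(Z_k,\mathbf v_k)$ given $\mathcal G_{k-1}$ has relative entropy with respect to this kernel at most

$$C_\delta^2\,w(X_{k-1})e_{k-1}^2+\frac{\|S\|^2}{2\epsilon^2}\,\mathbb E[e_k^2\,|\,\mathcal G_{k-1}].$$

By convexity, conditioning only on the past of $(Z,\mathbf v)$ cannot increase the expected relative entropy. The chain rule and (14) therefore give

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le C(n-m)\Delta^2. \tag{15}$$

Let $\tilde\pi$ be the law of $Z_n$ given the data under $\mathbb P_1$. Then (14) and (15) imply

$$\mathbb E\,W_1(\pi_n,\tilde\pi)^2\le C\Delta^2,\qquad \mathbb E\,\mathrm{KL}(\tilde\pi\|\hat\pi_{m,n})\le C(n-m)\Delta^2 .$$

The weighted Pinsker inequality [20, Theorem 2.1] states that, for probability measures $\mu,\nu$ and $\varphi\ge0$,

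$$\Big(\int\varphi\,d|\mu-\nu|\Big)^2\le2\Big(1+\log\int e^{\varphi^2}d\nu\Big)\mathrm{KL}(\mu\|\nu).$$

We apply it with $\varphi(x)=\sqrt\eta\,|x|$, noting that $W_1(\mu,\nu)\le\int|x|\,d|\mu-\nu|$. By Lemma 3.2, $\hat\pi_{m,n}w\le\Lambda e^{F_n}$. Hence $\mathcal E_m=W_1(\pi_n,\hat\pi_{m,n})$ satisfies

$$\mathbb E\,\frac{\mathcal E_m^2}{1+F_n}\le C(n-m)\Delta^2. \tag{16}$$

The left side depends only on the law of the data, so (16) holds for every $m$ on the original probability space.

*Step 4: the switching time.* Let $m^*$ be the largest $m\in\{0,\dots,n\}$ with $T_m\le1$. By (2) and (9),

$$W_1(\pi_n,\hat\pi_n)\le\mathcal E_{m^*}+C\Delta .$$

Here $\mathcal E_n=0$. For $m<n$ we have $\mathbb P(m^*=m)\le\mathbb P(T_{m+1}>1)\le Ce^{-c(n-m)}$. Hölder's inequality, (12) and (16) now give

$$\begin{aligned}
\mathbb E\,\mathcal E_{m^*}&\le\sum_{m<n}\Big(\mathbb E\frac{\mathcal E_m^2}{1+F_n}\Big)^{1/2}\big(\mathbb E(1+F_n)^2\big)^{1/4}\,\mathbb P(m^*=m)^{1/4}\\
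&\le C\Delta\sum_{j\ge1}\sqrt j\,e^{-cj}\le C\Delta .
\end{aligned}$$

■

## 4 Statistical FEM for a Nonlinear Parabolic Problem

Let $\mathcal Lu=-\nabla\cdot(a\nabla u)$ be the Dirichlet operator considered in [1]. Let $\Psi$ be the inverse of the negative Dirichlet Laplacian, and let $\nabla^\perp=(\partial_2,-\partial_1)$. We study

$$\begin{aligned}
du+\big(\mathcal Lu+\beta\,\nabla^\perp\Psi u\cdot\nabla u\big)\,dt&=\big(\bar f+r(u)\big)\,dt+d\xi&&\text{in }\Omega,\\
u&=0&&\text{on }\partial\Omega.
\end{aligned}\tag{17}$$

Here $u(0)\sim\pi_0$, and $\xi$ is an independent Wiener process with covariance $K$.

For constant $a$, $\beta=1$ and $r=0$, this is the vorticity form of the Navier–Stokes equations with viscosity $a$ and free-slip walls. For $\beta=0$ it is a reaction–diffusion equation, which may have several stable states.

Take $\mathcal H=L^2(\Omega)$ and $V=H_0^1(\Omega)$, and write $|v|_\sigma=|\mathcal L^{\sigma/2}v|$. The sensor map $S$ is any bounded linear map from $L^2(\Omega)$ to $\mathbb R^s$. Readings are taken at integer times. Any other fixed interval reduces to this case by rescaling time.

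**Assumption 5** (domain, coefficients and mesh) $\Omega\subset\mathbb R^2$ is a bounded convex polygon. The coefficient $a$ is Lipschitz with $a\ge a_{\min}>0$. Also $\beta\in\mathbb R$, $\bar f\in H^1(\Omega)$, and $r:\mathbb R\to\mathbb R$ is bounded and Lipschitz. The triangulations are quasi-uniform, with mesh size $h\le1$.

**Assumption 6** (forcing and initial law) $K$ is injective and $\mathcal L^{1/2}K^{1/2}$ is Hilbert–Schmidt. For some $\eta_0>0$, $\int\exp(\eta_0|x|_2^2)\,\pi_0(dx)<\infty$.

*Remark.* An admissible $K$ is the covariance of a squared-exponential field, or a Matérn field of smoothness greater than 1, multiplied by the distance to $\partial\Omega$. Any point mass or Gaussian measure on $H^2\cap H_0^1$ is an admissible $\pi_0$. ♦

### 4.1 The FEM model

Let $V_h\subset V$ be the space of continuous piecewise linear functions. Let $\Pi_h$ be the $L^2$ projection onto $V_h$, $\mathcal L_h$ the Galerkin operator of $\mathcal L$, and $\Psi_hu\in V_h$ the Galerkin approximation of $\Psi u$. Define

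$$J(\psi,u,v)=\int_\Omega(\nabla^\perp\psi\cdot\nabla u)\,v,\qquad \langle\mathcal B_h(u),v\rangle=(\bar f+r(u),v)-\beta J(\Psi_hu,u,v).$$

The FEM model is the classical vorticity–streamfunction scheme [21]:

$$du_h+\mathcal L_hu_h\,dt=\Pi_h\mathcal B_h(u_h)\,dt+\Pi_h\,d\xi,\qquad u_h(0)=\Pi_hu(0). \tag{18}$$

The value $h=0$ will denote the undiscretised problem (17), with $\Pi_0=I$ and $\Psi_0=\Psi$.

In Section 6.2 we prove the following bounds, uniformly in $h\in[0,1]$. They hold for $u,v,\theta\in V$ and $\tau>0$, with $u\in D(\mathcal L)$ in (21):

$$\langle\mathcal B_h(u),u\rangle\le\tfrac14|u|_1^2+C, \tag{19}$$

$$\langle\mathcal B_h(u)-\mathcal B_h(v),u-v\rangle\le\tfrac14|u-v|_1^2+(\tau|u|_1^2+C_\tau)|u-v|^2, \tag{20}$$

$$|\langle\mathcal B_0(u)-\mathcal B_h(v),\theta\rangle|\le C(1+|u|_2+|v|_1)^2\,(|u-v|+h^2)\,|\theta|_1. \tag{21}$$

The noise is additive, so both equations can be solved for each path $\xi\in C([0,1];V)$. Existence follows from the standard Galerkin argument applied to $u_h-\Pi_h\xi$, and uniqueness from (20). In particular, $u_h(1)$ is a Borel function of $(u(0),\xi)$.

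Let $P(x,\cdot)$ and $\hat P(x,\cdot)$ be the laws of $u(1)$ and $u_h(1)$ when $u(0)=x$. The statFEM posterior is $\pi_n^h=\hat\pi_n$.

### 4.2 Comparison of the two models over one step

**Proposition 4.1.** Under Assumptions 5 and 6, Assumptions 1–3 hold with $\Delta=h^2$ and with all other constants independent of $h$.

*Proof:* *Dissipativity.* Let $h\in[0,1]$, let $\lambda_1$ be the first eigenvalue of $\mathcal L$, and put $\eta_1=\lambda_1/(4\|K\|)$. Itô's formula and (19) give, for some constant $b>0$,

$$d|u_h|^2+\tfrac32|u_h|_1^2\,dt\le b\,dt+dM,\qquad d\langle M\rangle\le\eta_1^{-1}|u_h|_1^2\,dt,$$

where $dM=2(u_h,d\xi)$. Hence

$$|u_h(t)|^2+\int_0^t|u_h|_1^2\le|x|^2+bt+M_t-\tfrac{\eta_1}2\langle M\rangle_t. \tag{22}$$

Now put $\rho=e^{-\lambda_1}$ and $d\tilde M=e^{\lambda_1(t-1)}dM$. The same computation for $e^{\lambda_1(t-1)}|u_h|^2$ gives

$$|u_h(1)|^2\le\rho|x|^2+b+\tilde M_1-\tfrac{\eta_1}2\langle\tilde M\rangle_1 .$$

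Exponential local martingales have expectation at most 1. With Jensen's inequality, we conclude that for $0<\eta'\le\eta_1$,

$$\mathbb E\,e^{\eta'\int_0^1|u_h|_1^2}\le e^{\eta'(|x|^2+b)},\qquad \mathbb E\,e^{\eta'|u_h(1)|^2}\le e^{\eta'(\rho|x|^2+b)}. \tag{23}$$

Thus Assumption 1 holds with $\eta=\min\{\eta_1/2,\ \eta_0\lambda_1^2/4\}$.

*Coupling.* For every $\Upsilon>0$ there is $\lambda>0$ such that

$$\Upsilon|e|^2\le\tfrac34|e|_1^2+\lambda|K^{1/2}e|^2\qquad(e\in V). \tag{24}$$

Otherwise there would be a sequence, bounded in $V$, with $|e_j|=1$ and $K^{1/2}e_j\to0$. A subsequence would converge in $L^2$ to a unit vector in the kernel of $K$.

Let $h\in[0,1]$, and let $u_h'$ solve (18) from $\Pi_hx'$ with $\xi$ replaced by

$$\xi'(t)=\xi(t)+\lambda\int_0^tK(u_h-u_h').$$

The feedback is a bounded linear term, so this equation is solved in the same way. By (20) and (24), the difference $e=u_h-u_h'$ satisfies

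$$\tfrac12\tfrac d{dt}|e|^2\le(\tau|u_h|_1^2+C_\tau-\Upsilon)|e|^2 .$$

If $4\tau\le\eta_1$, then (23) gives, for $t\le1$,

$$\|e(t)\|_4\le e^{\tau(|x|^2+b)-(\Upsilon-C_\tau)t}\,|x-x'|. \tag{25}$$

Adding an adapted drift $\int_0^t v$ to a standard Brownian motion changes its law by relative entropy at most $\frac12\mathbb E\int_0^1|v|^2$ [22]. This extends to infinite dimensions by taking the supremum over finite-dimensional projections. Since $u_h'(1)$ is the solution map evaluated at $(x',\xi')$, its relative entropy with respect to the uncontrolled solution from $x'$ is at most

$$\mathrm{KL}(\mathrm{Law}\,\xi'\,\|\,\mathrm{Law}\,\xi)\le\tfrac12\lambda^2\|K\|\int_0^1\mathbb E|e(t)|^2\,dt .$$

Given $\delta$, take $\tau=\min\{\delta,\eta_1/4\}$ and $\Upsilon=C_\tau+\tau b+\log(1/\delta)$. Then (25) gives Assumption 2 for both kernels.

*One-step error.* In Section 6.3 we show that, for every $p<\infty$, the true solution satisfies

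$$\big\||u(1)|_2\big\|_p\le C_p(1+|x|)^{16},\qquad \sup_{t\le1}\big\||u(t)|_2\big\|_p\le C_p(1+|x|_2)^{16}. \tag{26}$$

Let $h>0$ and $x\in D(\mathcal L)$, and drive $u$ and $u_h$ by the same noise. Define $\tilde u\in V_h$ by

$$d\tilde u+\mathcal L_h\tilde u\,dt=\Pi_h\mathcal B_0(u)\,dt+\Pi_h\,d\xi,\qquad\tilde u(0)=\Pi_hx .$$

With $E_h(t)=e^{-t\mathcal L_h}\Pi_h-e^{-t\mathcal L}$, we have

$$\tilde u(t)-u(t)=E_h(t)x+\int_0^tE_h(t-t')\mathcal B_0(u(t'))\,dt'+\int_0^tE_h(t-t')\,d\xi(t').$$

We use the linear estimates [25, Chapter 3], [26, Section 4]

$$|E_h(t)v|\le Ch^2t^{-1+\sigma/2}|v|_\sigma\quad(0\le\sigma\le2),\qquad \int_0^1|E_h(t)v|^2dt\le Ch^4|v|_1^2 .$$

Apply the first with $\sigma=2$ to the initial term. Apply it with $\sigma=\frac14$ to the drift, using the bound $|\mathcal B_0(u)|_{1/4}\le C(1+|u|_2)^2$ from (31) below. Apply the second to the Gaussian stochastic integral, using Assumption 6. With (26), this gives

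$$\sup_{t\le1}\|u(t)-\tilde u(t)\|_p\le C_ph^2(1+|x|_2)^{32}. \tag{27}$$

On quasi-uniform meshes, the $H^1$ stability of $\Pi_h$ and the inverse inequality give $|\tilde u|_1\le C|u|_1+Ch^{-1}|u-\tilde u|$. Therefore

$$\Xi=(1+|u|_2+|\tilde u|_1)^2\,(|u-\tilde u|+h^2)$$

satisfies $\sup_{t\le1}\|\Xi(t)\|_8\le Ch^2(1+|x|_2)^{96}$.

Let $\theta=\tilde u-u_h$, so that $\theta(0)=0$. We use (21), and then (20) with $u_h$ as the first argument:

$$\begin{aligned}
\tfrac12\tfrac d{dt}|\theta|^2+|\theta|_1^2&=\langle\mathcal B_0(u)-\mathcal B_h(\tilde u),\theta\rangle+\langle\mathcal B_h(\tilde u)-\mathcal B_h(u_h),\theta\rangle\\
&\le\tfrac12|\theta|_1^2+C\Xi^2+(\tau|u_h|_1^2+C_\tau)|\theta|^2 .
\end{aligned}$$

Take $\tau=\min\{\eta_1/8,\ (1-\rho)\eta/2\}$. Gronwall's inequality, Hölder's inequality, (23) and (27) yield

$$\|u(1)-u_h(1)\|_4\le h^2G(x),\qquad G(x)=Ce^{\tau|x|^2}(1+|x|_2)^{96}.$$

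We take $C\ge1$ here, and set $G=\infty$ outside $D(\mathcal L)$.

Finally, $G^2w^\rho\le Cw\,(1+|x|_2)^{192}$. The Cauchy–Schwarz inequality, Assumption 1 and (26) give

$$P(G^2w^\rho)(x)\le Cw(x)^\rho(1+|x|)^{16\cdot192}\le Cw(x).$$

Also $\pi_0(G^2w)<\infty$, because $w(x)^2\le\exp(\eta_0|x|_2^2/2)$. This proves Assumption 3. ■

### 4.3 Upper bound on the Wasserstein distance between the posteriors at all times

**Theorem 4.2.** Suppose that Assumptions 5 and 6 hold. Let $\pi_n$ and $\pi_n^h$ be the posteriors of (17) and (18) after $n$ readings. The following hold for Wasserstein distances on $L^2(\Omega)$, with constants independent of $n$ and $h$.

(i) If the data are generated by the true model, then

$$\sup_{n\ge1}\mathbb E\,W_1(\pi_n,\pi_n^h)\le Ch^2. \tag{28}$$

(ii) For any data satisfying Assumption 4, there is $q>0$ such that

$$\sup_{n\ge1}\mathbb P\big(W_1(\pi_n,\pi_n^h)+W_2(\pi_n,\pi_n^h)^2>th^2\big)\le Ct^{-q}\qquad(t>0).$$

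(iii) For any fixed bounded sequence of readings,

$$\sup_{n\ge1}W_1(\pi_n,\pi_n^h)\le Ch^2,\qquad \sup_{n\ge1}W_2(\pi_n,\pi_n^h)\le Ch,$$

where $C$ depends on the readings only through $\sup_k|\mathbf v_k|$.

(iv) For every $n\ge1$ and all readings, $\liminf_{h\to0}h^{-2}W_1(\pi_n,\pi_n^h)>0$. Hence the order $h^2$ in (i)–(iii) is optimal.

*Proof:* Part (i) follows from Proposition 4.1 and Theorem 3.6. Part (ii) follows from Theorem 3.5, (2) and Markov's inequality. A fixed bounded sequence satisfies Assumption 4 with $\alpha=1$ and $A=1+\sup_k|\mathbf v_k|^2$. The expectation in Theorem 3.5 is then that of a constant, which gives (iii). Part (iv) is proved in Section 6.4. ■

*Remark.* Taking $m=0$ in (15) shows that the true law of $(\mathbf v_1,\dots,\mathbf v_n)$ has relative entropy at most $Cnh^4$ with respect to its law under the FEM model. Discretisation therefore lowers the expected log marginal likelihood by only $\mathcal O(h^4)$ per reading. ♦

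## 5 Conclusions and Open Questions

For the equations (17), Theorem 4.2 answers the question about long times raised in [1]. A mesh chosen once gives the whole posterior to optimal order in $W_1$, however long assimilation continues. The mechanism is the combination of dissipation with the model noise that statFEM already contains. Because this noise is non-degenerate, the discrete model can follow the true trajectory at an entropy cost of order $h^4$ per step.

Several questions remain open. Our constants depend on $\epsilon$ and on the viscosity, and we have not tracked this dependence. Point sensors are not bounded on $L^2$ and are not covered. In $W_2$ we obtain order $h$, and we do not know whether order $h^2$ holds for nonlinear equations. Finally, we have isolated the error caused by the mesh. Theorems 3.5 and 3.6 apply to any time-stepping scheme for which Assumptions 1–3 can be verified, but approximating the Bayesian update itself requires a separate analysis.

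## 6 Appendix

### 6.1 Proof of Lemma 3.1

Take the pair $(X,X')$ of Assumption 2 with parameter $\delta'$. Let $P'=P(x',\cdot)$, let $f$ be the density of $\mathrm{Law}\,X'$ with respect to $P'$, and let $\mathcal K=\int f\log f\,dP'$. The density can be chosen jointly measurable in its argument and in $(x,x')$. Define

$$\Gamma_0(dz,dz')=\min\{1,1/f(z')\}\ \mathbb P(X\in dz,\ X'\in dz').$$

Its first marginal is dominated by $P(x,\cdot)$, and its second is $\min\{f,1\}P'$.

(a) We have

$$P\phi(x)-P\phi(x')=\int\big(\phi(z)-\phi(z')\big)d\Gamma_0+\mathbb E\big[\phi(X)(1-1/f(X'))_+\big]-\int\phi\,(1-f)_+\,dP'.$$

Both $\mathbb E(1-1/f(X'))_+^2=\int_{f>1}(f-1)^2f^{-1}dP'$ and $\int(1-f)_+^2\,dP'$ are at most $4\int(\sqrt f-1)^2dP'$, which is at most $4\mathcal K$. The Cauchy–Schwarz inequality and Assumption 1 therefore give

$$|P\phi(x)-P\phi(x')|\le2e^{\eta b}\max\{w(x),w(x')\}^\rho\,\big([\phi]\,\|X-X'\|_2+2\|\phi\|_w\mathcal K^{1/2}\big).$$

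If $\delta'\le(1-\rho)\eta$, this yields $[P\phi]\le2e^{\eta b}(\delta'[\phi]+2C_{\delta'}\|\phi\|_w)$. Taking $\delta'$ small proves (a).

(b) Choose $\delta'$ so small that $\mathbb P(|X-X'|>\delta)\le\theta/4$ for all $x,x'\in B_R$. For such points $\mathcal K$ is bounded by a constant $\mathcal K_0$. Since $\mathbb E(\log f(X'))_+\le\mathcal K_0+1$, we have $\mathbb P(f(X')>e^t)\le\theta/4$ for $t=4(\mathcal K_0+1)/\theta$. Hence

$$\Gamma_0\{z\in E,\ |z-z'|\le\delta\}\ge\tfrac12\theta e^{-t}=:p .$$

Restrict $\Gamma_0$ to this set and scale it down to mass $p$. ■

### 6.2 Detailed computations for the nonlinear term

We use the following facts about convex polygons [23].

- $D(\mathcal L)=H^2\cap H_0^1$ and $D(\mathcal L^{1/8})=H^{1/4}(\Omega)$, with equivalent norms.
- There is $p_0\in(2,4)$ such that $\|\Psi u\|_{W^{2,p}}\le C\|u\|_{L^p}$ for $p=2$ and $p=p_0$.

On quasi-uniform meshes, [24] gives

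$$\|\nabla\Psi_hu\|_{L^p}\le C\|\nabla\Psi u\|_{L^p}\quad(2\le p\le\infty),\qquad \|(\Psi-\Psi_h)u\|_{L^{p_0}}\le Ch^2\|\Psi u\|_{W^{2,p_0}}. \tag{29}$$

By the Sobolev and Ladyzhenskaya inequalities, it follows that for all $h\in[0,1]$,

$$\|\nabla\Psi_hu\|_{L^4}\le C|u|,\qquad \|\nabla\Psi_hu\|_{L^\infty}\le C\|u\|_{L^4}\le C|u|^{1/2}|u|_1^{1/2}. \tag{30}$$

Integration by parts and density show that, for $\psi\in W_0^{1,4}$ and $u,v\in V$,

$$J(\psi,u,v)=-J(\psi,v,u)=J(u,v,\psi).$$

In particular $J(\psi,u,u)=0$, which gives (19).

For (20), let $e=u-v$. Then

$$|J(\Psi_hu,u,e)-J(\Psi_hv,v,e)|=|J(\Psi_he,u,e)|\le C|u|_1|e|^{3/2}|e|_1^{1/2}.$$

By Young's inequality, $|\beta|$ times this is at most $\frac14|e|_1^2+C|u|_1^{4/3}|e|^2$. Now use $C|u|_1^{4/3}\le\tau|u|_1^2+C_\tau$ and the Lipschitz bound on $r$.

For (21), write

$$J(\Psi u,u,\theta)-J(\Psi_hv,v,\theta)=J\big(u,\theta,(\Psi-\Psi_h)u\big)+J\big(\Psi_h(u-v),u,\theta\big)-J(\Psi_hv,\theta,u-v).$$

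Since $H^2\subset W^{1,p}$ for every finite $p$, (29) bounds the first term by $Ch^2|u|_2^2|\theta|_1$. By (30), the other two are bounded by $C(|u|_1+|v|_1)|u-v||\theta|_1$. The reaction term contributes at most $C|u-v||\theta|_1$.

We also need

$$|\mathcal B_0(u)|\le C\big(1+|u|^{1/2}|u|_1^{3/2}\big),\qquad |\mathcal B_0(u)|_{1/4}\le C(1+|u|_{5/4})^2. \tag{31}$$

The first bound follows from (30). For the second, consider the map $v\mapsto\nabla^\perp\Psi u\cdot\nabla v$. It is bounded from $V$ to $L^2$ and from $D(\mathcal L)$ to $H^1$, with norm at most $C\|\Psi u\|_{W^{2,p_0}}\le C|u|_1$. By interpolation it maps $D(\mathcal L^{5/8})$ to $H^{1/4}$ with the same bound. Finally, $\|\bar f+r(u)\|_{H^1}\le C(1+|u|_1)$. ■

### 6.3 Proof of the regularity estimate (26)

Let $z(t)=\int_0^te^{-(t-t')\mathcal L}d\xi(t')$. By Assumption 6, this Gaussian process has continuous paths in $D(\mathcal L^{5/8})$ [27, Chapter 5]. The Itô isometry gives $\mathbb E|z(t)|_2^2\le\frac12\|\mathcal L^{1/2}K^{1/2}\|_{\mathrm{HS}}^2$. Put

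$$\Theta=1+\sup_{t\le1}\big(|u(t)|+|z(t)|_{5/4}\big)+\Big(\int_0^1|u|_1^2\Big)^{1/2}.$$

By (22), the exponential martingale inequality and Fernique's theorem, $\|\Theta\|_p\le C_p(1+|x|)$.

The function $v=u-z$ solves $v'+\mathcal Lv=\mathcal B_0(u)$. We test this equation with $\mathcal Lv$, which is justified by spectral Galerkin approximation and uniqueness. Using (31) and $|v|_1^2\le|v||v|_2$, we obtain

$$\tfrac d{dt}|v|_1^2+|v|_2^2\le|\mathcal B_0(u)|^2\le C\Theta^4+C\Theta^{5/2}|v|_2^{3/2}\le|v|_2^2+C\Theta^{10}.$$

At some time in $[0,\frac14]$ we have $|v|_1\le C\Theta$. Hence $|u|_1\le C\Theta^5$ and $|\mathcal B_0(u)|\le C\Theta^8$ on $[\frac14,1]$.

We now apply Duhamel's formula twice, with the smoothing bound $|e^{-t\mathcal L}y|_{\sigma'}\le Ct^{-(\sigma'-\sigma)/2}|y|_\sigma$ for $\sigma'\ge\sigma$. Starting from time $\frac14$ gives $|v|_{5/4}\le C\Theta^8$ on $[\frac12,1]$. By (31), $|\mathcal B_0(u)|_{1/4}\le C\Theta^{16}$ there. Starting from time $\frac12$ then gives $|v(1)|_2\le C\Theta^{16}$. Adding $z(1)$ proves the first bound in (26).

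If $x\in D(\mathcal L)$, replace $\Theta$ by $\Theta+|x|_2$ and start each of these steps at time 0. This proves the second bound. ■

### 6.4 Proof of the lower bound in Theorem 4.2

Since $\pi_n^h$ is carried by $V_h$,

$$W_1(\pi_n,\pi_n^h)\ge\int\operatorname{dist}_{L^2}(x,V_h)\,\pi_n(dx).$$

Fix $x\in H^2\cap H_0^1$. On each triangle $T$, let $\varphi_T\in C_c^\infty(T)$ be an affine copy of a fixed nonnegative bump, scaled to have integral 1. For $v\in V_h$,

$$\Big|\int_T\varphi_T\,\nabla^2x\Big|=\Big|\int_T(x-v)\,\nabla^2\varphi_T\Big|\le Ch^{-2}|T|^{-1/2}\|x-v\|_{L^2(T)},$$

where $\nabla^2$ is the Hessian. The piecewise constant function with values $\int_T\varphi_T\nabla^2x$ converges to $\nabla^2x$ in $L^2$ as $h\to0$. Therefore

$$\liminf_{h\to0}h^{-2}\operatorname{dist}_{L^2}(x,V_h)\ge c\|\nabla^2x\|_{L^2},$$

which is positive unless $x=0$.

The measure $\pi_n$ is equivalent to $\pi_{n-1}P$, so by (26) it is carried by $H^2\cap H_0^1$. By Fatou's lemma, it remains to show that $P(x,\cdot)\ne\delta_0$ for every $x$.

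Suppose that $u(1)=0$ almost surely, and take a nonzero $\varphi\in C_c^\infty(\Omega)$. Testing (17) with $\varphi$ over $[t,1]$ gives

$$\big|(\xi(1)-\xi(t),\varphi)+(u(t),\varphi)\big|\le C(1-t)\Big(1+\sup_{t'\le1}|u(t')|^2\Big).$$

The two terms on the left are independent, and the first is centred. Taking second moments gives $(1-t)|K^{1/2}\varphi|^2\le C(1-t)^2$. Letting $t\to1$ contradicts the injectivity of $K$.

This proves (iv) for fixed readings. A further application of Fatou's lemma, over the data, shows that the order in (28) is optimal. ■
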